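\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{harris}{Harris' theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of geometric ergodicity of the block Gibbs sampler for linear mixed models with scale mixtures of normal random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

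\begin{document}
\maketitle

\begin{abstract}
We consider the three-block Gibbs sampler for a Bayesian linear mixed model in which the random effects are scale mixtures of normals. De la Cruz and Humeniy recently gave two criteria for its geometric ergodicity. The first involves the null space of the random-effects design, and the second is deduced from the first by rescaling the model. We obtain both from one short argument. It uses a single matrix inequality and a drift function with three terms, whose sublevel sets are minorized by inspection. It needs no null-space decomposition, rescaling, marginal chain or Feller property. The argument also shows that the conditions on the shapes of the gamma priors, which appear in both criteria, can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A linear mixed model can be protected against atypical subjects by giving each random effect its own latent precision weight. The random effects then follow a scale mixture of normals, such as the Student-$t$, slash or Laplace law \citep{lange,rosa}. Under conditionally conjugate priors, the posterior is explored by a Gibbs sampler that updates in turn the precisions, the weights, and the fixed and random effects. Geometric ergodicity of this chain is the usual basis for central limit theorems and Monte Carlo standard errors \citep{jones,vats}.

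For normal random effects, drift arguments were developed by \citet{jh}, \citet{rh12,rh15} and \citet{ah}. The last three papers work with trace bounds for the conditional covariance of the effects, and they obtain conditions that relate the shapes of the gamma priors to the rank of the design. \citet{hamura} treats regression with scale-mixture errors, and \citet{awad} treat latent Gaussian models with generalized inverse Gaussian mixing.

The theorem reproved here is due to \citet{dha}. Their Theorem~1 is a criterion involving the projection onto the null space of the random-effects design, and their Theorem~2 is a criterion free of that projection. The proof has four parts: a Feller argument for a marginal chain, matrix inequalities that separate the row space of the design from its null space, a five-term drift function with compact sublevel sets, and a limiting rescaling of the model that leads from the first criterion to the second. Two later papers \citep{dhb,dhc} add several variance components, unknown tail parameters, shared weights and heavy-tailed errors. They retain the topological argument, the matrix inequalities, the rescaling and the conditions on the shapes. We know of no other proof.

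Three changes shorten the argument.
\begin{enumerate}[leftmargin=*]
\item \emph{One covariance bound.} We stack the errors, the random effects and the standardized fixed effects in one vector. Its conditional covariance is at most the inverse of a diagonal weight matrix, because an orthogonal projection is at most the identity. The two criteria correspond to two ways of writing the random effects as a function of this vector, so no rescaling is needed.
\item \emph{Two exponents.} The exponent $c$ in the hypotheses is used only conditionally on the precisions. The drift function has a second, smaller exponent $t$. One computation then handles both precisions, whatever the rank of the design and the shapes of the priors.
\item \emph{Direct minorization.} The sampler sees its current state only through two sums of squares and the squared random effects. Bounding these gives a minorization, so sublevel sets need not be compact.
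\end{enumerate}

Several ingredients are borrowed. From \citet{dha} we take Lemma~\ref{lem:tilt}, the cancellation of the scale in \eqref{eq:cancel}, and the three quantities in the drift function, which up to exponents and constants are three of their five. Fractional powers and ratios of gamma functions appear in the drift arguments of \citet{rh12} and \citet{ah}. Special cases of the covariance bound are used for the fixed effects by \citet{dha} and for heavy-tailed errors by \citet{dhc}. Lemma~\ref{lem:gauss}(b) is the bound on weighted least squares of \citet{dikin}, \citet{stewart} and \citet{todd}, and our proof is essentially Stewart's sign argument. Direct minorization of Gibbs kernels is standard \citep{rosenthal,jh}, and \citet{hamura} and \citet{dhc} use it for heavy-tailed regression. Everything we need is proved below, except for Harris' theorem.

Section~\ref{sec:model} sets up the sampler and Section~\ref{sec:results} gives the statements. The proof of the theorem occupies Sections~\ref{sec:harris}--\ref{sec:main}. Section~\ref{sec:ext} proves two extensions, and Section~\ref{sec:disc} compares the argument with the original one.

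\section{Model and block Gibbs sampler}\label{sec:model}

\subsection{The model}
The data are $y\in\R^N$, and the design matrices $X$ ($N\times p$) and $Z$ ($N\times q$) are arbitrary, with $N,q\ge1$. Given a probability $H$ on $\R_+=(0,\infty)$, the model is
\begin{equation}\label{eq:model}
\begin{gathered}
Y\mid\beta,u,\lambda_e\sim\N_N(X\beta+Zu,\lambda_e^{-1}I_N),\qquad
u\mid\lambda_u,\eta\sim\N_q\big(0,(\lambda_uD_\eta)^{-1}\big),\\
\eta_i\sim H,\qquad\beta\sim\N_p(\mu_\beta,\Sigma_\beta),\qquad
\lambda_e\sim\Ga(a_e,b_e),\qquad\lambda_u\sim\Ga(a_u,b_u),
\end{gathered}
\end{equation}
where $D_\eta=\diag(\eta_1,\dots,\eta_q)$ and the variables in the second line are independent. The matrix $\Sigma_\beta$ is positive definite, and the shapes $a_e,a_u$ and rates $b_e,b_u$ are positive. The likelihood is at most $\lambda_e^{N/2}$, which has finite prior mean, so the posterior $\pi$ is proper. We write $m_k=\int\eta^kH(d\eta)$ and assume $m_{1/2}<\infty$ throughout.

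\subsection{Full conditionals and the sampler}
Put $\lambda=(\lambda_e,\lambda_u)$ and $\theta=(\beta,u)$, and define
\begin{equation}\label{eq:stack}
z=\begin{pmatrix}z_e\\u\\z_\beta\end{pmatrix}
=\begin{pmatrix}X\beta+Zu-y\\u\\\Sigma_\beta^{-1/2}(\beta-\mu_\beta)\end{pmatrix}=A\theta-h,
\qquad D=\diag(\lambda_eI_N,\ \lambda_uD_\eta,\ I_p).
\end{equation}
The matrix $A$ and the vector $h$ are fixed. Since $z$ determines $\theta$, $A$ has full column rank. To treat the two precisions together, let $g$ range over $\{e,u\}$ and set
\[
n_e=N,\quad w_e=z_e,\qquad n_u=q,\quad w_u=D_\eta^{1/2}u,\qquad T_g=2b_g+\norm{w_g}^2 .
\]
For $s\ge0$, let $H_s$ be the probability proportional to $\eta^{1/2}e^{-s\eta}H(d\eta)$.

The block Gibbs chain $\Phi$ has states $x=(\lambda,\eta,\theta)\in\R_+^2\times\R_+^q\times\R^{p+q}$. A superscript $\circ$ marks quantities evaluated at the current state $x^\circ$. The next state is generated as follows.
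\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item\label{G1} Independently for $g=e,u$, draw $\lambda_g\sim\Ga(a_g+n_g/2,\ T_g^\circ/2)$.
\item\label{G2} Independently for $i=1,\dots,q$, draw $\eta_i\sim H_{s_i}$, where $s_i=\lambda_u(u_i^\circ)^2/2$.
\item\label{G3} Draw $\theta$ from the density proportional to $\exp(-z^TDz/2)$.
\end{enumerate}
This is Algorithm~1 of \citet{dha}. Each draw is from a full conditional of $\pi$, so the transition kernel $P$ leaves $\pi$ invariant.

\section{Main results}\label{sec:results}

\subsection{Quantities associated with the mixing distribution and the design}
Let $\E_s$ denote expectation under $H_s$. For $c\in(0,1]$, \citet{dha} measure the tails of the random effects by
\[
\kappa_H(c)=\limsup_{s\to\infty}s^{-c}\,\E_s[\eta^{-c}],\qquad
R_H(c)=\frac{\Gamma(c+\frac12)}{\Gamma(\frac12)}\,\kappa_H(c).
\]
Equivalently, $R_H(c)=2^{-c}\mu_c\,\kappa_H(c)$, where $\mu_c=\E|\xi|^{2c}$ for $\xi\sim\N(0,1)$. The design enters through a $q\times N$ matrix $L$ that we are free to choose:
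\[
B=I_q-LZ,\qquad S_L(c)=\max_{1\le j\le q}\sum_{i=1}^q|B_{ij}|^{2c}.
\]
We also need the inequality
\begin{equation}\label{eq:gamma}
\varrho(n,a;t):=\frac{\Gamma(\frac n2+t)\,\Gamma(\frac n2+a-t)}{\Gamma(\frac n2)\,\Gamma(\frac n2+a)}<1
\qquad(n>0,\ 0<t<a).
\end{equation}
It holds because $\log\varrho$ is strictly convex in $t$ and vanishes at $t=0$ and $t=a$.

\subsection{Geometric ergodicity}
We call $\Phi$ geometrically ergodic if it is Harris ergodic and there are $\rho_*<1$ and a finite function $M_*$ such that $\norm{P^n(x,\cdot)-\pi}_{\mathrm{TV}}\le M_*(x)\rho_*^n$ for every $x$ and $n$.

\begin{theorem}\label{thm:main}
Assume that, for some $c\in(0,1]$ and some $q\times N$ matrix $L$,
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item\label{H1} $m_{c+1/2}<\infty$ and $\kappa_H(c)<\infty$;
\item\label{H2} $R_H(c)\,S_L(c)<1$.
\end{enumerate}
Then $\Phi$ is geometrically ergodic, for all $a_e,a_u,b_e,b_u>0$.
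\end{theorem}

Let $r=\rank(Z)$, and let $Z^+$ be the Moore--Penrose inverse of $Z$. The choice $L=Z^+$ makes $B$ the orthogonal projection $\Pi_Z$ onto the null space of $Z$, which is zero when $r=q$. The choice $L=0$ gives $B=I_q$ and $S_L(c)=1$. Hence we have the following.

\begin{corollary}\label{cor:two}
Let \ref{H1} hold for some $c\in(0,1]$. Each of the following conditions implies that $\Phi$ is geometrically ergodic:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $R_H(c)\max_j\sum_i|(\Pi_Z)_{ij}|^{2c}<1$;
\item $r=q$ or $R_H(c)<1$.
\end{enumerate}
\end{corollary}

Parts (i) and (ii) are Theorems~1 and~2 of \citet{dha}, without their additional hypotheses that $a_e>(r-N+2)/2$ and, when $r<q$, that $a_u>1-r/2$.

\begin{remark}\label{rem:families}
For Student-$t$ random effects with $d$ degrees of freedom, $H$ has all positive moments and $H_s=\Ga(\frac{d+1}2,\frac d2+s)$. For $c<d/2$ this gives $R_H(c)=\varrho(1,d/2;c)$, which is less than one by \eqref{eq:gamma}. For normal random effects, $H$ is a point mass and $\kappa_H(c)=0$. In both cases $\Phi$ is geometrically ergodic for every design and all values of the hyperparameters. The conditions on $H$ are checked for other families in Section~3.3 of \citet{dha}.
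\end{remark}

The proof has two by-products, neither of which is needed for Theorem~\ref{thm:main}. For the first, partition the random effects into non-empty groups $1,\dots,G$, and let $k(i)$ be the group of $u_i$. Give the groups independent precisions $\lambda_k\sim\Ga(a_k,b_k)$, so that $u_i$ has conditional variance $(\lambda_{k(i)}\eta_i)^{-1}$.

\begin{proposition}\label{prop:groups}
Theorem~\ref{thm:main} holds for the block Gibbs sampler of the model with group-specific precisions, for all positive shapes and rates.
\end{proposition}

This contains Proposition~1 of \citet{dha}, where $r=q$. Rank-deficient designs are covered by \citet{dhb} under conditions on the shapes. The second by-product concerns the case in which $m_{1/2}$ is finite but no higher moment is, which \citet{dha} leave open.

\begin{proposition}\label{prop:moment}
In Theorem~\ref{thm:main}, the condition $m_{c+1/2}<\infty$ can be weakened to $m_{1/2}<\infty$. If $r=q$, then $m_{1/2}<\infty$ alone implies that $\Phi$ is geometrically ergodic.
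\end{proposition}

\section{Proofs}\label{sec:proofs}

The symbol $\preceq$ is the usual order on symmetric matrices, and $\norm\cdot$ is the Euclidean norm. The letter $C$ stands for a finite constant that does not depend on the state and may change between occurrences. We often use that $x\mapsto x^a$ is subadditive on $[0,\infty)$ for $0<a\le1$.

\subsection{Reduction to drift and minorization}\label{sec:harris}

We use the following form of a classical result \citep[Theorem~1.2]{hm}.

\begin{harris}
Let $P$ be a Markov kernel on a measurable space, and let $V$ be a measurable function with values in $[0,\infty)$. Suppose that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $PV\le\rho V+C_0$ for some $\rho\in(0,1)$ and $C_0<\infty$;
\item for some $v>2C_0/(1-\rho)$, there are $\alpha>0$ and a probability $\nu$ with $P(x,\cdot)\ge\alpha\nu$ whenever $V(x)\le v$.
\end{enumerate}
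Then $P$ has a unique invariant probability $\pi$, and for some $\rho_*<1$ and $C<\infty$,
\[
\norm{P^n(x,\cdot)-\pi}_{\mathrm{TV}}\le C\{1+V(x)\}\rho_*^n\qquad\text{for all }x\text{ and }n.
\]
\end{harris}

The conclusion includes Harris ergodicity, since a chain that converges to $\pi$ in total variation from every state is $\pi$-irreducible, aperiodic and positive Harris recurrent \citep[Section~3]{tierney}. It therefore suffices to verify (a) and (b) for $\Phi$.

\subsection{The normal step and the tilted family}

A bar denotes the mean under \ref{G3}, that is, the conditional mean given $(\lambda,\eta)$.

\begin{lemma}\label{lem:gauss}
Let $D$ be any diagonal matrix with positive diagonal, and let $\theta$ have density proportional to $\exp(-z^TDz/2)$, where $z=A\theta-h$. Then $z$ is normal, and
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $\Var(z)\preceq D^{-1}$;
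\item $\norm{\bar z}\le K$, where $K<\infty$ does not depend on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\theta$ is normal with covariance $(A^TDA)^{-1}$, and its mean solves the normal equations $A^TD\bar z=0$.

(a) The matrix $\Var(D^{1/2}z)=D^{1/2}A(A^TDA)^{-1}A^TD^{1/2}$ is an orthogonal projection, so it is at most $I$.

(b) Suppose that $\norm{\bar z_n}\to\infty$ along a sequence of matrices $D_n$. Along a subsequence, $\bar z_n/\norm{\bar z_n}$ converges to a unit vector $v$. This vector lies in the column space of $A$, because $\bar z_n+h$ does. The normal equations then give $v^TD_n\bar z_n=0$. But for large $n$, every non-zero coordinate of $v$ has the same sign as the corresponding coordinate of $\bar z_n$. Hence $v^TD_n\bar z_n>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:tilt}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item The laws $H_s$ decrease stochastically in $s$. In particular, $\E_s[\eta^t]\le m_{t+1/2}/m_{1/2}$ for $s\ge0$ and $t>0$.
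\item If $\kappa_H(c)<\kappa<\infty$, then $\E_s[\eta^{-c}]\le\kappa s^c+C$ for all $s\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s<s'$, the density $dH_{s'}/dH_s\propto e^{-(s'-s)\eta}$ is decreasing. Given $x>0$, it is therefore at most one on $(x,\infty)$ or at least one on $(0,x]$. In either case $H_{s'}((x,\infty))\le H_s((x,\infty))$. The moment bound follows by comparing $H_s$ with $H_0$.

(b) There is $s_0>0$ such that $\E_s[\eta^{-c}]\le\kappa s^c$ for $s\ge s_0$. For $s<s_0$, part (a) gives $\E_s[\eta^{-c}]\le\E_{s_0}[\eta^{-c}]\le\kappa s_0^c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

By \ref{H1} and \ref{H2}, we can fix $\kappa>\kappa_H(c)$ with $\gamma:=2^{-c}\mu_c\,\kappa\,S_L(c)<1$. Fix also $t$ with $0<t<\min\{a_e,a_u,c,\frac12\}$. The drift function is
\[
V=T_e^t+T_u^t+\delta\,U(u),\qquad U=F^{t/c},\qquad F(u)=\sum_{i=1}^q|u_i|^{2c},
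\]
with $\delta>0$ chosen below. The function $U$ is subadditive. Indeed, if $2c\ge1$ it is the power $2t<1$ of a norm, and if $2c<1$ it is the power $t/c<1$ of the subadditive function $F$.

Expectations refer to one transition from a fixed state $x^\circ$. By \ref{G1},
\begin{equation}\label{eq:lambda}
\E[\lambda_g^{-t}]=\frac{\Gamma(\frac{n_g}2+a_g-t)}{2^t\,\Gamma(\frac{n_g}2+a_g)}\,(T_g^\circ)^t .
\end{equation}

\emph{The terms $T_e^t$ and $T_u^t$.} Since $2t<1$,
\[
T_g^t\le(2b_g)^t+\norm{\bar w_g}^{2t}+\norm{w_g-\bar w_g}^{2t}.
\]
Lemma~\ref{lem:gauss}(b) gives $\norm{\bar w_e}\le K$ and $\norm{\bar w_u}^{2t}\le K^{2t}\sum_i\eta_i^t$. As $t<c$, \ref{H1} and Lemma~\ref{lem:tilt}(a) show that
\begin{equation}\label{eq:mean}
\E\norm{\bar w_g}^{2t}\le C .
\end{equation}
The vector $\lambda_g^{1/2}(w_g-\bar w_g)$ is a block of $D^{1/2}(z-\bar z)$. By Lemma~\ref{lem:gauss}(a), given $(\lambda,\eta)$ it is centred normal with covariance at most $I_{n_g}$. Its squared norm is thus distributed as a sum of $n_g$ independent $\chi_1^2$ variables with coefficients in $[0,1]$, and
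\[
\E\big[\norm{w_g-\bar w_g}^{2t}\mid\lambda,\eta\big]\le\lambda_g^{-t}\,\E[(\chi^2_{n_g})^t]
=\lambda_g^{-t}\,\frac{2^t\,\Gamma(\frac{n_g}2+t)}{\Gamma(\frac{n_g}2)} .
\]
Combining these bounds with \eqref{eq:lambda} and \eqref{eq:gamma},
\begin{equation}\label{eq:driftT}
\E[T_g^t]\le\rho_g\,(T_g^\circ)^t+C,\qquad\rho_g=\varrho(n_g,a_g;t)<1 .
\end{equation}

\emph{The term $U$.} Write $u=Bu+LZu$ and substitute for $Zu$ from \eqref{eq:stack}:
\[
u=Lz_e+Bu-LX\Sigma_\beta^{1/2}z_\beta+L(y-X\mu_\beta).
\]
The right-hand side is a fixed affine function of $z=(z_e,u,z_\beta)$. Lemma~\ref{lem:gauss}(a) therefore gives
\begin{equation}\label{eq:var}
\sigma_i^2:=\Var(u_i\mid\lambda,\eta)\le\sum_{j=1}^q\frac{B_{ij}^2}{\lambda_u\eta_j}+C(1+\lambda_e^{-1}).
\end{equation}
Raising this to the power $c\le1$ and summing over $i$,
\[
\E[F(u-\bar u)\mid\lambda,\eta]=\mu_c\sum_i\sigma_i^{2c}
\le\mu_c\,S_L(c)\sum_j(\lambda_u\eta_j)^{-c}+C(1+\lambda_e^{-c}).
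\]
By \ref{G2} and Lemma~\ref{lem:tilt}(b),
\begin{equation}\label{eq:cancel}
\E[(\lambda_u\eta_j)^{-c}\mid\lambda]\le\lambda_u^{-c}(\kappa s_j^c+C)=2^{-c}\kappa\,|u_j^\circ|^{2c}+C\lambda_u^{-c}.
\end{equation}
Hence
\[
\E[F(u-\bar u)\mid\lambda]\le\gamma F(u^\circ)+C(1+\lambda_e^{-c}+\lambda_u^{-c}).
\]
We lower the exponent \emph{before} integrating out $\lambda$. By the conditional Jensen inequality and subadditivity of the power $t/c$,
\[
\E[U(u-\bar u)\mid\lambda]\le\gamma^{t/c}\,U(u^\circ)+C(1+\lambda_e^{-t}+\lambda_u^{-t}).
\]
Finally $U(u)\le U(u-\bar u)+U(\bar u)$, and $U(\bar u)\le C$ by Lemma~\ref{lem:gauss}(b). With \eqref{eq:lambda}, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:driftU}
\E[U(u)]\le\gamma^{t/c}\,U(u^\circ)+C_1\{1+(T_e^\circ)^t+(T_u^\circ)^t\}.
\end{equation}

\emph{The drift condition.} Take $\delta>0$ so small that $\rho_g+\delta C_1<1$ for both $g$. Then \eqref{eq:driftT} and \eqref{eq:driftU} give condition (a) of Harris' theorem, with $\rho=\max\{\rho_e+\delta C_1,\ \rho_u+\delta C_1,\ \gamma^{t/c}\}$.

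\emph{The minorization condition.} Let $v>0$ be arbitrary. There is $M<\infty$ such that $V(x^\circ)\le v$ implies $2b_g\le T_g^\circ\le M$ and $(u_i^\circ)^2\le M$ for all $g$ and $i$. The normalizing constant of $H_s$ is at most $m_{1/2}$. So for all such $x^\circ$, the density of the pair $(\lambda,\eta)$ drawn in \ref{G1}--\ref{G2}, with respect to $d\lambda\,H^{\otimes q}(d\eta)$, is at least
\[
f(\lambda,\eta)=\prod_g\frac{b_g^{a_g+n_g/2}\,\lambda_g^{a_g+n_g/2-1}\,e^{-M\lambda_g/2}}{\Gamma(a_g+n_g/2)}\ \prod_{i=1}^q\frac{\eta_i^{1/2}e^{-M\lambda_u\eta_i/2}}{m_{1/2}} .
\]
This function is positive and integrable, and neither it nor the draw \ref{G3} depends on $x^\circ$. Let $\alpha$ be its integral, and let $\nu$ be the law obtained by drawing $(\lambda,\eta)$ from $f/\alpha$ and then $\theta$ as in \ref{G3}. Then $P(x^\circ,\cdot)\ge\alpha\nu$ on $\{V\le v\}$. This is condition (b), and the theorem follows. \qed

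\subsection{Proofs of Propositions~\ref{prop:groups} and~\ref{prop:moment}}\label{sec:ext}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Let $g$ range over $\{e,1,\dots,G\}$. For a group $k$, let $n_k$ be its size and $w_k=(\eta_i^{1/2}u_i)_{k(i)=k}$. The sampler is again \ref{G1}--\ref{G3}, with $\lambda_{k(i)}$ in place of $\lambda_u$ in $s_i$ and in the entry of $D$ that belongs to $u_i$. Take $t$ smaller than $c$, $\frac12$ and all the shapes, and put $V=\sum_gT_g^t+\delta U$.

The proof of \eqref{eq:driftT} treats one $g$ at a time, so it is unchanged. In \eqref{eq:var} and \eqref{eq:cancel}, $\lambda_u\eta_j$ becomes $\lambda_{k(j)}\eta_j$. This gives \eqref{eq:driftU} with last term $C_1\{1+\sum_g(T_g^\circ)^t\}$, and $\delta$ is chosen as before. The minorization holds with $\lambda_{k(i)}$ in place of $\lambda_u$ in the second product of $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
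A moment of order above $\frac12$ was used only for \eqref{eq:mean} with $g=u$. The rows of the normal equations that correspond to $u$ read $\lambda_uD_\eta\bar u=-\lambda_eZ^T\bar z_e$. Together with $\norm{\bar z}\le K$, they give $\eta_i\bar u_i^2\le C\min\{\eta_i,\lambda_e/\lambda_u\}$. For any $M>0$, Lemma~\ref{lem:tilt}(a) then yields
\[
\E\big[\norm{\bar w_u}^{2t}\mid\lambda\big]\le CM^t+C\,H_0((M,\infty))\,(\lambda_e/\lambda_u)^t,
\]
with $C$ independent of $M$. The two precisions are independent, and $\E[\lambda_e^t]\le C$ because $T_e^\circ\ge2b_e$. By \eqref{eq:lambda},
\[
\E\norm{\bar w_u}^{2t}\le CM^t+C\,H_0((M,\infty))\,(T_u^\circ)^t .
\]
For $M$ large, the coefficient of $(T_u^\circ)^t$ is below $1-\rho_u$. So \eqref{eq:driftT} holds for $g=u$ with a larger coefficient that is still below one, and the rest of the proof is unchanged.

If $r=q$, take $c=1$ and $L=Z^+$, so that $B=0$. The sum in \eqref{eq:var} vanishes, and \eqref{eq:driftU} holds with $\gamma=0$ without using \eqref{eq:cancel}. No condition on $\kappa_H$ is then needed.
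\end{proof}

\section{Discussion}\label{sec:disc}

The proof is still a drift argument, and it shares the cancellation \eqref{eq:cancel} with that of \citet{dha}. The savings are in the remaining steps. Lemma~\ref{lem:gauss}(a) replaces their Schur complements and their Lemmas~2 and~3. The explicit minorant $f$ replaces their Lemma~1, and it makes unnecessary the two drift terms that serve to make sublevel sets compact. The choice $L=0$ replaces the rescaling argument, since it reduces \eqref{eq:var} to the statement that the conditional variance of $u_i$ is at most its prior variance.

The conditions on the shapes disappear because of \eqref{eq:driftT}. The sampler multiplies a large sum of squares $T_g$ by roughly at most a ratio of independent chi-squared variables with $n_g$ and $n_g+2a_g$ degrees of freedom. The mean of this ratio can exceed one, but its moments of order $t\in(0,a_g)$ equal $\varrho(n_g,a_g;t)<1$.

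The result is qualitative, since the minorization constant can be extremely small. We have not treated mixing distributions with $m_{1/2}=\infty$, nor the shared weights, unknown tail parameters and heavy-tailed errors of \citet{dhb,dhc}. Lemma~\ref{lem:gauss} allows arbitrary positive weights on all coordinates of $z$, so it may be useful in those settings as well.

\end{document}
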